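# When Cycle-Consistent Directions Come from Camera Locations: An Inverse Theorem for 1DSfM and AAB

Claude

*Autonomous unpublished manuscript*

## Abstract

The outlier filters 1DSfM and All-About-that-Base (AAB) judge pairwise camera directions by their consistency around cycles. We show when passing these tests implies that the directions come from camera locations, with no model for the locations or the errors. Start from an Erdős–Rényi viewing graph $G(n,p)$, keep any subgraph that retains a fixed fraction above $3/4$ of the edges at each camera, and put arbitrary directions on it. The least mean angular error attainable by any locations is then within a constant factor of the optimal unweighted 1DSfM score, up to two additive terms. The first measures how much the directions seen from a camera concentrate near planes, and the factor depends on the concentration allowed. The second vanishes when $np/\log^2 n\to\infty$. The same holds for the mean AAB inconsistency when $np^2/\log^2n\to\infty$. The planarity term cannot be dropped and $3/4$ cannot be lowered: in either case both scores can be zero while no locations fit.

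## 1. Introduction

A global structure-from-motion pipeline estimates the orientations of the cameras and then their locations. The input to the second stage is a viewing graph in which each edge carries a measured direction between two cameras. Many of these directions are wrong, so they are often filtered before a solver is applied. The 1DSfM filter of Wilson and Snavely [19] projects the directions on many axes and tries to order the cameras along each one. The AAB filter of Shi and Lerman [17] measures how far each triangle is from closing.

Both filters test only a necessary condition, namely that a cycle closes for some positive edge lengths. Two cycles may need different lengths for a common edge, and neither filter compares these lengths. It is therefore unclear whether the directions that survive a filter are close to those of any set of cameras. Shi and Lerman attribute the weaker performance of 1DSfM in their experiments partly to information lost in projection. This paper bounds what each of the two tests can lose.

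### 1.1. Previous Works

The existing guarantees that we know of start from true locations and a set of clean edges. Exact recovery was proved for ShapeFit in [9] and for the LUD solver [15] in [11]. The theorem of [17] separates the expected AAB statistics of clean edges from those of most corrupted edges, under uniform corruption. Cycle-Sync [12] gives a deterministic separation theorem for reweighted AAB, following earlier work on group synchronization [10]. TriDE [4] recovers directions from triangles with clean witnesses. These results do not say whether data with a small inconsistency can be explained by any locations.

Exact local-to-global statements are known in several forms. Gilboa and Schmeidler [7] showed that rankings whose pairwise comparisons are given by half-spaces come from linear scores, under a diversity axiom on quadruples. Sinha [18] characterized limits of direction data by conditions on triples and quadruples. Bråtelund and Rydell [3] studied compatibility of fundamental matrices on complete graphs. These statements concern exact data on all pairs. We are not aware of a version for directions that allows errors, deleted edges or sparse graphs.

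Several ideas in our proof are borrowed. Packings of cyclic triangles were used to bound feedback arc sets in [1]. Reconstruction from random pivots is standard in property testing [2] and in coboundary expansion [13]. Our choice of a second pivot is a form of dependent random choice [6]. The passage to sparse graphs adapts the dense model method of [8, 16] and its use for random sets in [5]. The constant $3/4$ also governs the vanishing of the first homology of clique complexes [14].

### 1.2. Contribution of This Work

We compare both cycle scores with the optimal value of angular translation averaging. For measurements that do not concentrate near planes, the three quantities agree up to constant factors and explicit additive terms (Theorem 4.1). The dependence on the score is linear.

Only the viewing graph is random. An adversary may inspect it, delete any fixed fraction below $1/4$ of the edges at each camera, and then choose all the directions. For 1DSfM a polylogarithmic degree suffices, although most edges then lie in no triangle. For graphs of minimum degree at least $(3/4+\beta)n$, the result is deterministic (Theorem 4.2).

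We also give two kinds of corruption that neither test sees. One distorts angles inside a plane. The other is a drift around a loop, and it becomes possible when a quarter of the edges at each camera are deleted.

## 2. Setting for Camera Location Estimation

Let $H$ be a graph on $[n]$, regarded as a symmetric set of ordered pairs. A *direction field* on $H$ assigns $\gamma_{ij}\in S^2$ to each $ij\in H$, with $\gamma_{ji}=-\gamma_{ij}$. For distinct locations $t_1,\dots,t_n\in\mathbb R^3$, define
$$
\operatorname{err}(t)=\frac1{|H|}\sum_{ij\in H}\angle(\gamma_{ij},t_i-t_j),
\qquad
\mathrm{OPT}=\inf_t\operatorname{err}(t).
$$
Thus $\mathrm{OPT}$ is the least mean corruption level that can explain the data.

The *view* $\nu_i$ of camera $i$ is the empirical distribution of $\gamma_{ij}$ over the neighbors $j$ of $i$. For $K\ge1$, a probability measure $\nu$ on $S^2$ is *$K$-spread* if
$$
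\nu\{x:|\langle u,x\rangle|\le\tau\}\le K\tau\qquad\text{for all }u\in S^2,\ \tau>0. \tag{1}
$$
The uniform measure is $1$-spread. The *planarity defect* of the field is
$$
\rho_K=\sum_{i}\frac{\deg_H(i)}{|H|}\ \inf_{\nu\ K\text{-spread}}W_1(\nu_i,\nu),
$$
where $W_1$ is the transport distance for the angular metric. It plays a role similar to the well-distributedness condition of [9, 17], but it depends only on the measurements.

The following facts, proved in Appendix A.3, describe its typical size.

1. Consider the uniform corruption model of [17], with any corruption and noise levels, on a graph of mean degree $d$. If the locations are i.i.d. with a bounded density of bounded support, then $\mathbb E\rho_K\le Cd^{-1/4}$ for a constant $K$ that depends on the density. For Gaussian locations the same holds with $K=C\sqrt{\log n}$.
2. Deleting at most a quarter of the edges at each camera multiplies $K$ and $\rho_K$ by at most $4/3$.
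3. Arbitrarily changing at most a fraction $q$ of the directions at each camera adds at most $C$ to $K$ and $q^2$ to $\rho_K$.

Here and below, $C$ denotes an absolute constant.

## 3. Statistics for Cycle Consistency

### 3.1. The 1DSfM Score

Fix an axis $u\in S^2$ and a total order of the cameras. Write $\sigma(i,j)=1$ if $i$ comes after $j$, and $\sigma(i,j)=-1$ otherwise. The edge $ij$ is *violated* if $\operatorname{sign}\langle u,\gamma_{ij}\rangle\ne\sigma(i,j)$. With $u$ uniform on $S^2$, define
$$
S_{1D}=\mathbb E_u\min_\sigma\ (\text{fraction of violated edges}).
$$
For nonzero vectors $x,y$,
$$
\Pr_u\big(\operatorname{sign}\langle u,x\rangle\ne\operatorname{sign}\langle u,y\rangle\big)=\angle(x,y)/\pi. \tag{2}
$$
Ordering the cameras by $\langle u,t_i\rangle$ shows that $\pi S_{1D}\le\mathrm{OPT}$ on every graph.

This score idealizes [19] by using uniform axes, optimal orders and no weights. Heuristic orders can only increase it, so our upper bounds on $\mathrm{OPT}$ also hold for them. If violations are weighted by $|\langle u,\gamma_{ij}\rangle|$ as in [19], the resulting score $S_w$ satisfies $S_{1D}\le\sqrt{2S_w}$. Indeed, the weight is uniform on $[0,1]$, so an edge violated with probability $e$ contributes at least $e^2/2$.

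### 3.2. The AAB Score

For $v,f,g\in S^2$, let $I(v;f,g)$ be the angular distance from $v$ to the set of unit vectors $\lambda g-\lambda'f$ with $\lambda,\lambda'>0$. Then $I(\gamma_{ij};\gamma_{ai},\gamma_{aj})$ is the AAB inconsistency [17] of the edge $ij$ in the triangle $aij$. Let $S_{AAB}$ be its mean over the ordered triangles of $H$, or zero if there are none.

## 4. Theoretical Guarantees for Outlier Removal

**Theorem 4.1.** *There is an absolute constant $C_0$, and for each $\beta\in(0,1/4)$ a constant $C(\beta)$, with the following property. Let $G\sim G(n,p)$ and write $\Lambda=(2K)^{C(\beta)}$. With probability at least $1-n^{-5}$, the statements below hold simultaneously for every $K\ge1$, every subgraph $H\subseteq G$ with*
$$
\deg_H(i)\ge(3/4+\beta)\deg_G(i)\quad\text{for all }i,
$$
*and every direction field on $H$.*

*(a) If $np\ge C_0\log^2n$ and $\delta=(\log^2n/(np))^{1/4}$, then*
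$$
\pi S_{1D}\le\mathrm{OPT}\le\Lambda\,(S_{1D}+\rho_K+\delta).
$$

*(b) If $np^2\ge C_0\log^2n$ and $\delta=(\log^2n/(np^2))^{1/4}$, then*
$$
\mathrm{OPT}\le\Lambda\,(S_{AAB}+\rho_K+\delta),\qquad S_{AAB}\le\Lambda\,(\mathrm{OPT}+\rho_K+\delta).
$$

We deduce this from a deterministic statement.

**Theorem 4.2.** *Let $H$ have minimum degree at least $(3/4+\beta)n$, let $K\ge1$, and write $\Lambda=(2K)^{C(\beta)}$. Every direction field on $H$ satisfies*
$$
\mathrm{OPT}\le\Lambda\big(\min(S_{1D},S_{AAB})+\rho_K\big),\qquad S_{AAB}\le\Lambda\,(\mathrm{OPT}+\rho_K).
$$

Since $H$ may depend on the data, it can be the output of a filter. Suppose that 1DSfM, with any ordering heuristic, keeps the edges violated on at most a fraction $\tau$ of the axes, and that the kept graph meets the degree condition. Then some locations fit the kept edges with mean error at most about $\Lambda(\tau+\rho_K+\delta)$. The removed measurements do not enter this bound.

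### 4.1. Proof of Theorem 4.2

Section 4.1.1 gives two elementary lemmas. Section 4.1.2 reduces the theorem to two inequalities. The first bounds a triangle defect by either score and is proved in Section 4.1.3. The second constructs locations from this defect and is proved in Section 4.1.4.

#### 4.1.1. Preliminaries

In the rest of Section 4, both $A\lesssim B$ and $A=O(B)$ mean $|A|\le(2K)^{C(\beta)}B$. We write $A\asymp B$ for positive quantities with $A\lesssim B\lesssim A$. A quantity is *small* if it is below $(2K)^{-C(\beta)}$ for a sufficiently large $C(\beta)$.

For unit vectors $f\ne\pm g$, put
$$
r=\|f-g\|,\qquad e_1=\frac{f-g}{r},\qquad e_2=\frac{f\times g}{\|f\times g\|},\qquad e_3=e_1\times e_2,
$$
and define
$$
J(v;f,g)=|\langle v,e_2\rangle|+\max(0,\langle v,e_1\rangle)^3 .
$$
The first term tests coplanarity and the second tests orientation. Since
$$
\langle\lambda g-\lambda'f,\ e_1\rangle=-(\lambda+\lambda')\,r/2, \tag{3}
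$$
we have $J\le2I$. The next two lemmas are proved in the appendix.

**Lemma 4.1.** *If $\nu$ is $K$-spread and $f\in S^2$, then*
$$
\int\frac{d\nu(g)}{\|f-g\|}\le\int\frac{d\nu(g)}{\|f\times g\|}\le\frac{\pi K}2.
$$

**Lemma 4.2.** *For unit vectors with $f\neq g$,*
$$
|I(v;f,g)-I(v';f',g')|\le C\Big(\|v-v'\|+\frac{\|f-f'\|+\|g-g'\|}{\|f-g\|}\Big).
$$

#### 4.1.2. The Main Part of the Proof

Fix $\rho>\rho_K$, and give $\Omega=[n]\times[0,1]$ the uniform measure. Until the end of Section 4.1, vertices are points of $\Omega$, and expectations are over independent uniform points. Write $a\sim b$ if the cameras of $a$ and $b$ are adjacent in $H$, and extend $\gamma$ to such pairs. Every point is adjacent to a set of measure at least $3/4+\beta$.

Couple each view with a $K$-spread measure, and use the second coordinate of $b$ to realize the coupling. This gives unit vectors $x_{ab}$, for $a\sim b$, with two properties. For each $a$, the law of $x_{ab}$ given $b\sim a$ is $K$-spread. Moreover,
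$$
\mathbb E\big[\mathbf 1_{a\sim b}\,\angle(x_{ab},\gamma_{ab})\big]\le\rho .
$$
The asymmetry $\alpha_{ab}=\|x_{ab}+x_{ba}\|$ therefore satisfies $\mathbb E[\mathbf 1_{a\sim b}\,\alpha_{ab}]\le2\rho$.

Let $\mathbf 1_\triangle$ indicate that $a,i,j$ are mutually adjacent. In that case write
$$
f=x_{ai},\qquad g=x_{aj},\qquad v=x_{ij},
$$
and use the notation of Section 4.1.1. Almost surely $f\ne\pm g$. For any $\eta\ge0$ on adjacent pairs, Lemma 4.1 gives
$$
\mathbb E\big[\mathbf 1_\triangle(\eta_{ai}+\eta_{aj})/r\big]\lesssim\mathbb E[\mathbf 1_{a\sim b}\,\eta_{ab}]. \tag{4}
$$
Together with Lemma 4.2, this yields
$$
\mathbb E\big[\mathbf 1_\triangle\sup|I(v';f',g')-I(v;f,g)|\big]\lesssim\mathbb E[\mathbf 1_{a\sim b}\,\eta_{ab}], \tag{5}
$$
where the supremum is over $v',f',g'$ within $\eta_{ij},\eta_{ai},\eta_{aj}$ of $v,f,g$.

We have $\mathbb E\mathbf 1_\triangle\ge3/8$, and the directions of actual locations have $I=0$. Use (5) to compare $x$ with $\gamma$, and also with the directions of nearly optimal locations. This gives $S_{AAB}\lesssim\mathrm{OPT}+\rho$, which is the second claim of the theorem.

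For the first claim, let $R=R(i,j)$ be a positive measurable function, and define
$$
D(R)=\mathbb E\Big[\mathbf 1_\triangle\,\mathbf 1_{r\le R}\,\frac rR\,J(v;f,g)\Big],\qquad \varepsilon=\rho+\sup_RD(R).
$$
The function $R$ will later be proportional to the length of the edge $ij$. We prove below that
$$
\varepsilon\lesssim\min(S_{1D},S_{AAB})+\rho, \tag{6}
$$
and that some measurable $t:\Omega\to\mathbb R^3$ satisfies
$$
\mathbb E\big[\mathbf 1_{i\sim j}\,\angle(x_{ij},t_i-t_j)\big]\lesssim\varepsilon. \tag{7}
$$
Here the angle with the zero vector counts as $\pi$.

Assume both inequalities. For each camera, choose an independent random point of $\Omega$ above it, and place the camera at the value of $t$ there. The expected error is $O(\varepsilon)$. Coincident locations can be separated at arbitrarily small cost. Letting $\rho\downarrow\rho_K$ proves the theorem.

#### 4.1.3. Proof of Inequality (6)

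For AAB, the bound $J\le2I$ and (5) give $D(R)\lesssim S_{AAB}+\rho$.

For 1DSfM it is not enough to count cyclic triangles. A well-shaped triangle that misses coplanarity by $d$ projects to a directed cycle on only about a fraction $d^2$ of the axes. We recover the missing factor by weighting the cyclic triangles so that no edge carries much weight.

Fix an optimal order for each axis, and define violations using $x$. By (2), the probability that a random pair is adjacent and violated on a random axis is at most $S_{1D}+\rho$.

Let $u$ range over the shell $1/2\le\|u\|\le2$, with Lebesgue measure. For a triangle $aij$, set
$$
z=\langle u,v\rangle,\qquad z_1=\langle u,f\rangle,\qquad z_2=-\langle u,g\rangle .
$$
For $\mu\in(0,1]$, let $W_\mu=1/(Rz)$ if
$$
z>0,\quad 0<z_1\le 3Rz/\mu,\quad z_1/3\le z_2\le3z_1,\quad|\langle u,x_{ia}\rangle|\le2z_1. \tag{8}
$$
Let $W_\mu=0$ otherwise, and also on non-triangles.

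*Upper bound.* If $W_\mu>0$, the three signs put $a$ after $i$, $i$ after $j$, and $j$ after $a$. Hence one of the pairs $(a,i),(a,j),(i,j)$ is violated. Also $W_\mu\le3/(\mu z_1)\le9/(\mu z_2)$.

Fix $u$ and two of the vertices, and average over the third. We apply (1) to the view from $a$ in the first two lines and to the view from $i$ in the last:
$$
\begin{aligned}
\mathbb E_jW_\mu&\le\frac3{\mu z_1}\Pr_j\big(j\sim a,\ |\langle u,x_{aj}\rangle|\le3z_1\big)\le\frac{18K}\mu,\\
\mathbb E_iW_\mu&\le\frac9{\mu z_2}\Pr_i\big(i\sim a,\ |\langle u,x_{ai}\rangle|\le3z_2\big)\le\frac{54K}\mu,\\
\mathbb E_aW_\mu&\le\frac1{Rz}\Pr_a\big(a\sim i,\ |\langle u,x_{ia}\rangle|\le6Rz/\mu\big)\le\frac{12K}\mu .
\end{aligned}
$$
Charging each weighted triangle to a violated pair gives
$$
\mathbb E\int W_\mu\,du\lesssim(S_{1D}+\rho)/\mu. \tag{9}
$$

*Lower bound.* Fix a triangle with $r\le R$. Replace $e_2$ by $-e_2$ if needed, so that $d=\langle v,e_2\rangle\ge0$, and write $u_k=\langle u,e_k\rangle$. We have $f=ce_3+re_1/2$ and $g=ce_3-re_1/2$ with $|c|\le1$. Thus $|u_3|\le ru_1/4$ implies $z_1,z_2\in[ru_1/4,\,3ru_1/4]$. In addition, $|\langle u,x_{ia}\rangle|\le z_1+2\alpha_{ai}$.

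For $d>0$, consider the box
$$
d/8\le u_1\le d/4,\qquad 1/2\le u_2\le1,\qquad|u_3|\le rd/32 .
$$
It lies in the shell and has volume $rd^2/256$. On it, $3d/16\le z\le2d$ and $rd/32\le z_1\le Rz$. If $\alpha_{ai}\le rd/64$, then (8) holds on the box with $\mu=1$. Otherwise $d<64\alpha_{ai}/r$. In both cases,
$$
\frac rR\,d\le512\int W_1\,du+\frac{64\,\alpha_{ai}}r. \tag{10}
$$

If $\langle v,e_1\rangle\ge\mu$, consider instead the box
$$
1/2\le u_1\le1,\qquad0\le u_2\le1,\qquad|u_3|\le r\mu/8 .
$$
It lies in the shell and has volume $r\mu/8$. On it, $\mu/4\le z\le2$ and $r/8\le z_1\le3r/4\le3Rz/\mu$. So (8) holds on the box when $\alpha_{ai}\le r/16$, and therefore
$$
\frac rR\,\mathbf 1_{\langle v,e_1\rangle\ge\mu}\le\frac{16}\mu\int W_\mu\,du+\frac{16\,\alpha_{ai}}r. \tag{11}
$$

Integrate (11) against $3\mu^2d\mu$ on $(0,1]$ and add (10). The left side becomes $(r/R)J$. Taking expectations and using (9) and (4) gives $D(R)\lesssim S_{1D}+\rho$. ∎

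#### 4.1.4. Proof of Inequality (7)

We first realize samples of bounded size. We then use them to place the points of $\Omega$, and finally we check the edges.

Let $m\ge\beta^{-2}$ be a large integer and let $\kappa=(c/K)^2$. The constants $m$ and $c$ depend only on $\beta$ and are chosen in Step 3.

A tuple of points of $\Omega$ defines a graph on its indices. Call it *fat* if, at every vertex, any two outgoing vectors $x$ have cross product of norm at least $\kappa$, and any three have determinant at least $\kappa$ in absolute value. Its *defect* is the sum of $\alpha$ over its ordered edges and of $rJ$ over its ordered triangles. Since $D(2)\le\varepsilon$, a random tuple of at most $2m+3$ points has expected defect $O(\varepsilon)$.

**Step 1. Two local rules.** Consider a fat tuple whose defect is at most a small number $\Delta$. Given positions $y_a,y_b\in\mathbb R^3$, say that the edge $ab$ *fits* if
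$$
y_a-y_b=\ell\,x_{ab}+O(\Delta)\qquad\text{for some }\ell\asymp1 .
$$
This is symmetric in $a$ and $b$, because $\alpha_{ab}\le\Delta$.

Every triangle $abc$ satisfies
$$
\lambda_1x_{ab}+\lambda_2x_{bc}+\lambda_3x_{ca}=O(\Delta)\qquad\text{with positive }\lambda_k\asymp1. \tag{12}
$$
Indeed, $r\ge\kappa$, so $J\lesssim\Delta$ for each ordering of the triangle. Projecting $x_{bc}$ on the span of $x_{ab}$ and $x_{ac}$ gives such a relation with $\lambda_2=1$, and fatness gives $|\lambda_k|\asymp1$. Suppose that the signs are not all equal. After relabeling, $\lambda_1$ and $\lambda_3$ have the sign opposite to that of $\lambda_2$. Then $x_{bc}=\lambda x_{ab}-\lambda'x_{ac}+O(\Delta)$ with positive $\lambda,\lambda'\asymp1$. By (3), $J(x_{bc};x_{ab},x_{ac})\gtrsim1$, a contradiction.

*Rule A. If $ab$ fits and $c$ is adjacent to $a$ and $b$, then $c$ can be placed so that $ac$ and $bc$ fit.*

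By (12), the position $y_c=y_a+(\ell\lambda_3/\lambda_1)x_{ca}$ works.

*Rule B. If $ad$ is an edge, $b\ne c$, and $ab,bd,ac,cd$ fit, then $ad$ fits.*

Write $y_a-y_d=(y_a-y_b)+(y_b-y_d)$, and eliminate $x_{bd}$ by applying (12) to $abd$. Doing the same with $c$ gives
$$
y_a-y_d=\ell x_{ad}+\xi x_{ab}+O(\Delta)=\ell'x_{ad}+\xi'x_{ac}+O(\Delta),
$$
with $\ell\asymp1$. Since $|\det(x_{ad},x_{ab},x_{ac})|\ge\kappa$, we get $\xi=O(\Delta)$, which proves the rule.

The number of times we apply these rules depends only on $m$. All implied constants therefore keep the form $(2K)^{C(\beta)}$.

**Step 2. Realizing a sample.** Let $X$ consist of $m$ vertices of the tuple. A vertex is *balanced for $X$* if it has at least $(3/4+\beta/2)m$ neighbors in $X$. Any four balanced vertices have at least $2\beta m$ common neighbors in $X$. This is where the constant $3/4$ enters. A set of placed vertices is *fitted* if all its edges fit.

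**Lemma 4.3.** *Suppose that every vertex of $X$ is balanced for $X$.*

*(i) Let $B$ be either $X$ or the neighborhood in $X$ of a balanced vertex. If $B$ is fitted, then any further balanced vertices can be placed so that their union with $B$ is fitted. The position of each one depends only on that vertex, on $B$ and on the positions in $B$.*

*(ii) Let $o,o'\notin X$ be two balanced vertices with the same neighborhood in $X$. Then $X$ can be fitted, using only the data on $X\cup\{o,o'\}$.*

*Proof.* (i) Let $z$ be balanced, and let $L$ be its neighborhood in $B$. Then $|L|\ge(1/2+\beta)m$, and each vertex of $L$ is nonadjacent to at most $(1/4-\beta/2)m$ vertices of $L$. Take the first edge $bc$ in $L$ and place $z$ by Rule A.

Start with $S=\{b,c\}$, and repeatedly add any vertex of $L$ that has two neighbors in $S$. By Rule B, $za$ fits for every $a\in S$. At the end $|S|\ge2\beta m$.

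Suppose that $S\ne L$. A vertex of $L\setminus S$ has at most one neighbor in $S$, so $|S|\le(1/4-\beta/2)m+1$. Each vertex of $S$ then has at least $2\beta m-1\ge\beta m$ neighbors in $L\setminus S$. This gives at least $2\beta^2m^2>m$ edges between $S$ and $L\setminus S$. But there are at most $|L\setminus S|\le m$ such edges. Hence $S=L$.

Two adjacent vertices placed in this way have two common neighbors in $B$, so their edge fits by Rule B.

(ii) Let $B$ be the common neighborhood of $o$ and $o'$ in $X$. Take an edge $bc$ in $B$, set $y_b=x_{bc}$ and $y_c=0$, and place $o$ and $o'$ by Rule A.

We grow a set $S\subseteq B$, starting from $\{b,c\}$, whose edges to $o$ and $o'$ all fit. By Rule B, applied through $o$ and $o'$, every edge inside $S$ fits. If $z\in B\setminus S$ is adjacent to both ends of an edge of $S$, place it by Rule A. Then $zo$ and $zo'$ fit by Rule B, and we add $z$ to $S$.

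This process exhausts $B$. Given $z\in B$, choose $w\in B$ adjacent to $b,c,z$, and then $w'\in B$ adjacent to $b,w,z$. Both exist, because together with $o$ each choice involves at most four balanced vertices. The final set $S$ contains $w$, hence $w'$, hence $z$. So $B$ is fitted, and (i) extends the positions to $X$. ∎

**Step 3. Placing the points.** Draw independent $m$-tuples $X,Y$ and points $o,a$. Then draw $o'$ uniformly from the set of points that have the same neighborhood in $X$ as $o$.

There are at most $2^m$ possible neighborhoods. So, except with probability $10^{-4}$, this set has measure at least $10^{-4}2^{-m}$. On that event, the law of $(X,o,o',Y,a)$ has density at most $10^42^m$ with respect to the product measure.

Define two events.

- $\mathcal E_1$: the event just described holds, the tuple $(X,o,o',Y,a)$ is fat, and all its vertices are balanced for $X$.
- $\mathcal E_2(i)$, for a fixed $i\in\Omega$: the tuple $(Y,a,i)$ is fat, and all its vertices are balanced for $Y$.

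Let $\Delta_1$ and $\Delta_2$ be the defects of these two tuples.

By Hoeffding's inequality, balance fails with probability at most $Cme^{-\beta^2m/C}$. Under the product measure, a given fatness condition fails with probability at most $2K\sqrt\kappa$. To see this, condition on the central vertex and one neighbor, and apply (1) with $\tau=\sqrt\kappa$ to each remaining neighbor in turn. The bound also holds when one vertex is the fixed point $i$. We choose $m$, and then $c$, so that $\mathcal E_1$ and each $\mathcal E_2(i)$ fail with probability at most $10^{-3}$.

By Markov's inequality we can fix $(X,o,o')$ so that
$$
\Pr_{Y,a}(\mathcal E_1\text{ fails})\le0.003,\qquad\mathbb E_{Y,a}[\mathbf 1_{\mathcal E_1}\Delta_1]\lesssim\varepsilon .
$$
Set $\varepsilon_i=\varepsilon+\mathbb E_{Y,a}[\mathbf 1_{\mathcal E_1}(\Delta_1+\Delta_2)]$, so that $\mathbb E_i\varepsilon_i\lesssim\varepsilon$. For each $i$, a random $Y$ satisfies both
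$$
\Pr_a\big(\mathcal E_1\cap\mathcal E_2(i)\text{ fails}\big)\le0.012,\qquad
\mathbb E_a[\mathbf 1_{\mathcal E_1}(\Delta_1+\Delta_2)]\le3\varepsilon_i
$$
with probability at least $1/3$. Let $Y_i$ be such a tuple. Taking the first success in one typical i.i.d. sequence makes this choice measurable, outside a null set of $i$.

Let $A_i$ be the set of $a\sim i$ for which, with $Y=Y_i$, both events hold and $\Delta_1+\Delta_2\le100\varepsilon_i$. Its measure is at least $0.75-0.012-0.03>0.7$.

Call $i$ *good* if $\varepsilon_i$ is small. The other points have measure $O(\varepsilon)$, and we place them at the origin. For good $i$ and $a\in A_i$, apply Step 2 with $\Delta=100\varepsilon_i$ as follows.

1. Lemma 4.3(ii) fits $X$.
2. Lemma 4.3(i) gives each vertex $b$ of $(Y_i,a)$ a position $y_b$, and all edges among these vertices fit. The position $y_b$ depends only on $b$ and the fixed $(X,o,o')$.
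3. Lemma 4.3(i), with $Y_i$ in place of $X$, gives $i$ a position $t_i$ that does not depend on $a$.
4. The vertices $a$ and $i$ have two common neighbors in $Y_i$, so the edge $ai$ fits by Rule B.

Writing $f^*=(y_a-t_i)/\|y_a-t_i\|$, we conclude that
$$
\|y_a-t_i\|\asymp1,\qquad\|x_{ai}-f^*\|+\|x_{ia}+f^*\|\lesssim\varepsilon_i\qquad(a\in A_i). \tag{13}
$$
The same positions $y_a$ serve for all $i$.

**Step 4. Checking the edges.** Let $i\sim j$ be good, and put
$$
h=\|t_i-t_j\|,\qquad\zeta=(\varepsilon_i+\varepsilon_j)/h,\qquad\theta=\angle(x_{ij},t_i-t_j).
$$
The set $A_i\cap A_j$ has measure at least $0.4$. For $a$ in this set, (13) gives $r\lesssim h+\varepsilon_i+\varepsilon_j$, and hence $\min(1,\zeta)\lesssim(\varepsilon_i+\varepsilon_j)/r$. Averaging over $a$ and using (4),
$$
\mathbb E\big[\mathbf 1_{i\sim j\text{ good}}\min(1,\zeta)\big]\lesssim\varepsilon. \tag{14}
$$
This accounts for all pairs for which $\zeta$ is not small.

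Now let $\zeta$ be small, and put $v^*=(t_i-t_j)/h$. Choose a unit vector $w$ orthogonal to $v$ and $v^*$. By (1), the points $a\in A_i\cap A_j$ with $|\langle w,x_{ia}\rangle|>1/(10K)$ have measure at least $0.3$. Fix such an $a$. Define $g^*$ like $f^*$, with $j$ in place of $i$, and define $r^*,e_1^*,e_2^*$ from $f^*$ and $g^*$. Then
$$
hv^*=\|y_a-t_j\|\,g^*-\|y_a-t_i\|\,f^*,\qquad\|f^*\times v^*\|\ge|\langle w,f^*\rangle|\gtrsim1 .
$$
It follows that $\|f^*\times g^*\|\asymp h$ and $r^*\asymp h$. By (13),
$$
r\asymp h,\qquad e_1=e_1^*+O(\zeta),\qquad e_2=e_2^*+O(\zeta).
$$
The vector $e_2^*$ is parallel to $f^*\times v^*$, so
$$
|\langle v,e_2^*\rangle|\ge|\det(v,v^*,f^*)|=|\langle w,f^*\rangle|\sin\theta\gtrsim\sin\theta .
$$
Therefore $\sin\theta\lesssim J+\zeta$.

It remains to treat $\theta$ near $\pi$. By (3), $\langle-v^*,e_1^*\rangle\gtrsim1$. If $\pi-\theta$ is small, then $\langle v,e_1\rangle\gtrsim1$, and so $J\gtrsim1$. In all cases $\theta\lesssim J+\zeta$.

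Take $R(i,j)=(2K)^{C(\beta)}h$ on the pairs under consideration, with $C(\beta)$ large, and $R=1$ elsewhere. For the chosen points $a$ we have $r\le R$ and $r/R\gtrsim1$. Averaging over them gives
$$
\theta\lesssim\zeta+\mathbb E_a\Big[\mathbf 1_\triangle\mathbf 1_{r\le R}\frac rR\,J\Big].
$$
Now average over $i$ and $j$. By (14) and $D(R)\le\varepsilon$, we obtain (7). ∎

### 4.2. Proof of Theorem 4.1

We replace the field on $H$ by a field on a dense graph that has nearly the same scores, planarity defect and optimal error. Let $\delta$ be as in the part being proved. It is at least $n^{-1/4}$, and it is as small as we wish when $C_0$ is large.

By Chernoff's bound, we may assume that all degrees of $G$ are $(1\pm\delta)np$. In part (b) we may also assume that any two cameras have at most $2np^2$ common neighbors. These assumptions fail with probability at most $n^{-6}$.

#### 4.2.1. Test Functions

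Let $\mathcal N=-\mathcal N$ be a $\delta$-net of $S^2$ with at most $C\delta^{-2}$ points. A *test* is a function $\Phi(i,j,y)$ of two distinct cameras and a point $y\in\mathcal N$. We use three classes, none of which depends on $G$.

- $\mathcal T_1$ is the convex hull of the functions $\pm\mathbf 1\{\operatorname{sign}\langle u,y\rangle\ne\sigma(i,j)\}$, over all axes $u$ and orders $\sigma$.
- $\mathcal T_2$ consists of the functions $\phi(i,y)$ with values in $[-1,1]$.
- $\mathcal T_3$, used only in part (b), consists of the expectations of random functions
$$
p^{-2}\,\mathbf 1_{i\in A}\,\mathbf 1_{j\in B}\ \psi(y,f_i,g_j).
$$
Here $|A|,|B|\le2np$ and $f_i,g_j\in\mathcal N$, and we require $\Pr(i\in A,\,j\in B)\le2p^2$ for all $i\ne j$.

The function $\psi$ is taken from a fixed finite list. Let $I^+$ and $I^-$ be the supremum and infimum of $I$ when each argument moves by at most $\delta$. The list consists of $\pm1$, $\pm I^+/\pi$ and $\pm I^-/\pi$, with all permutations and sign changes of the arguments.

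Let $\mathcal T$ be the Minkowski sum of the classes in use. It is compact, convex and symmetric, and its members are bounded by $4$.

*Claim.* In the supremum norm, $\mathcal T$ has a $3\delta$-net of size at most $\exp(Cn^2p\delta^2)$.

A test has at most $Cn^3$ arguments. By Hoeffding's inequality and a union bound, each member of $\mathcal T_1$ is within $\delta$ of an average of $C\delta^{-2}\log n$ generators. There are at most $2\cdot n!\cdot3^{|\mathcal N|}$ generators. So $\mathcal T_1$ has a $\delta$-net whose size has logarithm at most $Cn\delta^{-2}\log^2n$. Rounding values gives the same bound for $\mathcal T_2$.

The random functions that define $\mathcal T_3$ are bounded by $p^{-2}$ and have second moments at most $2p^{-2}$. By Bernstein's inequality, an average of $Cp^{-2}\delta^{-2}\log n$ samples suffices. Each sample has at most $\exp(Cnp\log n)$ possible values. The logarithm of the size of the net is thus at most $Cnp^{-1}\delta^{-2}\log^2n$. The claim follows from the definition of $\delta$.

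For $\Phi\in\mathcal T$, define the symmetric function
$$
\Phi^\sharp(i,j)=\max\Big(0,\ \max_{y\in\mathcal N}\tfrac12\big(\Phi(i,j,y)+\Phi(j,i,-y)\big)\Big).
$$
The map $\Phi\mapsto\Phi^\sharp$ is $1$-Lipschitz in the supremum norm. Apply Bernstein's inequality to the edges of $G$ and take a union bound over the net. With probability at least $1-e^{-n}$,
$$
\frac1{n^2p}\sum_{ij\in G}\Phi^\sharp(i,j)\le\frac1{n^2}\sum_{i\ne j}\Phi^\sharp(i,j)+C\delta\qquad\text{for all }\Phi\in\mathcal T. \tag{15}
$$
We use no other property of $G$.

#### 4.2.2. The Dense Field

Fix $H$, $\gamma$ and $K$. We may assume that $\delta$ is small, since otherwise the bounds that involve $\Lambda$ are trivial. Round $\gamma$ to an antisymmetric field $\gamma^\circ$ with values in $\mathcal N$. This changes each of $S_{1D}$, $\mathrm{OPT}$ and $\rho_K$ by at most $\delta$.

For any graph $F$ on $[n]$ with an $\mathcal N$-valued direction field $\tilde\gamma$, write
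$$
\langle H,\Phi\rangle=\frac1{n^2p}\sum_{ij\in H}\Phi(i,j,\gamma^\circ_{ij}),\qquad
\langle F,\Phi\rangle=\frac1{n^2}\sum_{ij\in F}\Phi(i,j,\tilde\gamma_{ij}).
$$
The left side of (15) is at least $\langle H,\Phi\rangle$. The normalized sum on its right side equals $\max_{F,\tilde\gamma}\langle F,\Phi\rangle$. By the minimax theorem, some random $(F,\tilde\gamma)$ satisfies $\mathbb E\langle F,\Phi\rangle\ge\langle H,\Phi\rangle-C\delta$ for all $\Phi\in\mathcal T$.

This expectation depends only on the law of each unordered pair, so we may take the pairs to be independent. Hoeffding's inequality, the net and the symmetry of $\mathcal T$ then give a single $(F,\tilde\gamma)$ with
$$
\langle F,\Phi\rangle=\langle H,\Phi\rangle+O(\delta)\qquad\text{for all }\Phi\in\mathcal T. \tag{16}
$$

By the tests in $\mathcal T_2$, all but $O(\delta n)$ cameras have degree at least $(3/4+\beta/2)n$ in $F$. Add all missing edges at the remaining cameras, with arbitrary directions in $\mathcal N$. This preserves (16), and Theorem 4.2 now applies to $F$ with $\beta/2$ in place of $\beta$.

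#### 4.2.3. Comparison of the Two Fields

*Planarity defect.* By $\mathcal T_2$, the laws of the pair (initial camera, direction) of a random edge in $F$ and in $H$ are $O(\delta)$ apart in total variation. Hence the degree weights are $O(\delta)$ apart, and so are the views on average. Since $W_1$ is at most $\pi$ times total variation, $\rho_K(F)\le\rho_K(H)+O(\delta)$.

*Orders.* By $\mathcal T_1$, for every axis and every order, the violated fractions in $F$ and $H$ differ by $O(\delta)$. The two values of $S_{1D}$ therefore differ by $O(\delta)$. By (2), the same is true of $\operatorname{err}(t)$ for every $t$, and so of $\mathrm{OPT}$. Theorem 4.2 now gives part (a).

*Triangles.* For $\psi\in\{1,I^-/\pi,I^+/\pi\}$, consider the sum of $\psi$ over ordered triangles, where each of the three edge positions is assigned to either $H$ or $F$. Divide it by $n^3$, and by $p$ for each position assigned to $H$.

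As a function of the field in one position, this sum is the pairing with a test in $\mathcal T_3$. To see this, choose the opposite vertex uniformly, and let $A$ and $B$ be its neighborhoods in the graphs of the other two positions. Intersect each neighborhood in $F$ with an independent random set of size at most $\lceil np\rceil$ that contains each camera with probability $p$. The bounds on degrees and common neighbors give $|A|,|B|\le2np$ and $\Pr(i\in A,j\in B)\le2p^2$.

By (16), we can replace $H$ by $F$ in the three positions, one at a time, at a total cost of $O(\delta)$. The triangle density of $F$ is at least $3/8$. So the triangle means of $I^+$ in $H$ and $F$ differ by $O(\delta)$, and so do those of $I^-$.

In each graph, $S_{AAB}$ lies between these two means. By (5), applied in $F$, their difference is $O(\delta+\rho_K(F))$. Hence
$$
S_{AAB}(H)=S_{AAB}(F)+O\big(\delta+\rho_K(H)\big),
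$$
and Theorem 4.2 gives part (b). ∎

## 5. Failure Modes

Both examples have $p=1$ and four groups of $n/4$ cameras. We use two observations. First, $\mathrm{OPT}$ is $1$-Lipschitz in the mean angular distance between fields. Second, draw a fixed number of cameras from each group. If the resulting subfield has $\mathrm{OPT}$ bounded below with probability bounded below, then by averaging $\mathrm{OPT}$ of the whole field is bounded below.

### 5.1. Distortion inside a Plane

**Proposition 5.1.** *There is $c>0$ such that, for every $n$ divisible by $4$, some direction field on the complete graph has $S_{1D}=S_{AAB}=0$ and $\mathrm{OPT}\ge c$.*

*Proof.* Put the groups in small discs around the corners of a unit square, with no three cameras collinear. Let $\varphi$ be a homeomorphism of the unit circle of that plane with $\varphi(-x)=-\varphi(x)$. Choose it to fix the directions of the sides and of one diagonal, and to move the direction of the other diagonal. Apply $\varphi$ to all the true directions.

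The map $\varphi$ permutes the open half circles. So almost every projection of the new field has the signs of some projection of the true field, and $S_{1D}=0$. Three pairwise nonparallel planar directions close a triangle exactly when they lie in no open half circle, so $S_{AAB}=0$.

For the four corners, the sides and the fixed diagonal form two nondegenerate triangles. Any sequence of configurations whose errors tend to zero thus converges to the square, after translation and scaling. This contradicts the sixth direction. For small discs, the two observations give $\mathrm{OPT}\ge c$. ∎

So the term $\rho_K$ cannot be dropped. The example also shows that $\Lambda$ must grow at least linearly in $K$ for 1DSfM. Perturb each direction independently and uniformly in a cap of radius $1/K$. Then $S_{1D}\le1/(\pi K)$ and $\mathrm{OPT}\ge c-1/K$, while $\rho_{CK}\to0$ in probability by Appendix A.3.

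### 5.2. Drift around a Loop

**Proposition 5.2.** *There are absolute constants $c,K>0$ such that, for all large $n$ divisible by $4$, some direction field on a graph with all degrees $3n/4-1$ has*
$$
S_{1D}=S_{AAB}=0,\qquad\rho_K\le Cn^{-1/4},\qquad\mathrm{OPT}\ge c .
$$

*Proof.* Sample the groups $V_1,\dots,V_4$ uniformly from balls of radius $1/20$ around the vertices of a regular tetrahedron with unit edges. Join all pairs except those between $V_1$ and $V_3$ and those between $V_2$ and $V_4$. Fix $z$ with $\|z\|=1/20$. For $i\in V_1$ and $j\in V_4$, let $\gamma_{ij}$ be the direction of $t_i+z-t_j$. Use the true directions on all other edges.

On any three groups, the field comes from actual locations, obtained by translating some groups by $z$. Every triangle meets at most two groups, so $S_{AAB}=0$.

On any axis, the projections of the four centers span at least $1/\sqrt2$. Two consecutive ones are therefore more than $1/5$ apart. This gap splits the groups into two nonempty classes, and all edges between the classes point the same way. Each class has at most three groups, so for almost every axis it can be ordered without violations. Hence $S_{1D}=0$.

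Each camera sees independent points with bounded densities in a bounded set. The bound on $\rho_K$ thus holds with probability at least $1/2$, by Appendix A.3.

Finally, fix two generic points in each ball, and suppose that configurations of these eight points have errors tending to zero. Translate and scale them so that the pair in the first ball converges to its true position. By triangulation, the second, third and fourth pairs converge in turn to their true positions. The edges from the fourth pair then force the first pair to converge to its translate by $z$, a contradiction.

So this subfield has positive $\mathrm{OPT}$, and the same lower bound holds, up to a factor of two, for all nearby eight-tuples. With high probability these make up a fixed positive fraction of the eight-tuples of cameras. Hence $\mathrm{OPT}\ge c$. ∎

Thus $3/4$ cannot be replaced by a smaller constant in either theorem.

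## 6. Conclusion

Suppose that the views do not concentrate near planes and that a fixed fraction above $3/4$ of the edges of a random viewing graph remains at each camera. Then one-dimensional projections determine the least corruption that explains the data, up to a constant factor and the additive terms of Theorem 4.1. So do triangles, once $np^2/\log^2n$ is large. Without either condition, both tests can miss a corruption of constant size.

The results concern the existence of locations that fit the data. If the corruption comes from a second set of cameras, the fitted locations need not be the true ones. Our constants are large, and we have not optimized the power of $K$ or the exponent $1/4$ in $\delta$.

Two questions seem relevant in practice. The first is to find conditions on the retained graph that replace the degree bound, since the experiments of [17] delete half of the edges. The second is to find a cheap test with a linear guarantee for nearly planar camera layouts, where Proposition 5.1 shows that cycles alone do not suffice.

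## A. Appendix

### A.1. Proof of Lemma 4.1

The first inequality follows from $\|f\times g\|\le\|f-g\|$. For the second, let $u$ be uniform on the great circle orthogonal to $f$. Then $\langle u,g\rangle$ is $\|f\times g\|$ times the cosine of a uniform angle, so
$$
\Pr_u\big(|\langle u,g\rangle|\le\tau\big)\ge\frac2\pi\min\Big(1,\frac\tau{\|f\times g\|}\Big).
$$
Integrate over $g\sim\nu$ and apply (1). Then divide by $\tau$ and let $\tau\downarrow0$. ∎

### A.2. Proof of Lemma 4.2

The dependence on $v$ is clear. Put $\eta=\|f-f'\|+\|g-g'\|$. If $\eta\ge r/8$, the claim follows from $I\le\pi$. Otherwise $\|f'-g'\|\ge r/2$.

By (3), a unit vector $\lambda g-\lambda'f$ with positive coefficients has $\lambda+\lambda'\le2/r$. It is therefore within $2\eta/r$ of $\lambda g'-\lambda'f'$, and within $4\eta/r$ of the normalization of that vector. The same argument applies with the two pairs exchanged. The two arcs are thus at Hausdorff distance at most $C\eta/r$. ∎

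### A.3. Bounds on the Planarity Defect

Consider $N$ independent points of $S^2$, each with a $K$-spread law. The average of their laws is $K$-spread. Partition $S^2$ into at most $C\sqrt N$ cells of diameter at most $N^{-1/4}$. By Cauchy–Schwarz, the expected total discrepancy of the cell masses is at most $CN^{-1/4}$. So the expected $W_1$ distance from the empirical measure to a $K$-spread measure is at most $CN^{-1/4}$.

For Fact 1, condition on $t_i$. If the locations have bounded density and a support of diameter $L$, the event in (1) confines a neighbor to a slab of width $2L\tau$. The clean directions are therefore spread, with a constant that depends on the density.

For Gaussian locations and $\tau\le1/2$, the event implies $|\langle u,Z\rangle|\le2\tau\|P_{u^\perp}Z\|$, where $Z=t_i-t_j$. The two sides are independent, so the probability is at most $C\tau(1+\|t_i\|)$. With probability at least $1-1/n$, all $\|t_i\|$ are at most $C\sqrt{\log n}$.

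Isotropic noise preserves (1), because perturbing $x$ and perturbing $u$ give the same law of $\langle u,x\rangle$. Uniform outliers are $1$-spread. Fact 1 now follows from the sampling bound and Jensen's inequality for the degrees.

For Fact 2, restrict the couplings to the retained edges.

For Fact 3, keep the couplings on the unchanged edges, and spread each changed direction uniformly over a cap of radius $q$. This costs at most $q^2$ in transport and adds at most $q\cdot C\tau/q=C\tau$ to the mass in (1). ∎
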